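# Sample Complexity of Dictionary Learning on Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a dictionary with $K$ atoms trained on a $\beta$-mixing sequence, Guo bounded the generalization gap by a quantity of order $K^2/\sqrt\mu$, where $\mu$ counts nearly independent blocks. We treat the larger class of strongly mixing ($\alpha$-mixing) sequences, with bounds that do not depend on the dimension. Under exponential $\alpha$-mixing the worst-case gap is $\sqrt{K/n}$ up to powers of $\ln K$, with no logarithm of $n$. For large $n$ the same rate holds when $\alpha(q)\le\exp(-cq^\theta)$ with $\theta>1/2$. It fails for $\theta<1/5$. We also show that a dimension-free polynomial rate exists exactly when the mixing rate is at least stretched exponential. The obstruction needs only one atom and applies to every estimator of the risk.

**Keywords:** Dictionary learning; Sample complexity; Strong mixing; Random projection; Lower bound

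## 1. Introduction

Dictionary learning looks for $K$ vectors, called atoms, whose sparse combinations reproduce a signal. Let $B^d$ be the Euclidean unit ball, and let $\mathcal D_K$ be the set of matrices with columns $d_1,\dots,d_K\in B^d$. For a radius $M>0$ and a penalty $\gamma\ge0$, the cost of coding $x$ is

$$\ell_D(x)=\min_{\|y\|_1\le M}\big\{\|x-Dy\|^2+\gamma\|y\|_1\big\}\in[0,\|x\|^2].\tag{1}$$

We use this notation for matrices and vectors of any height and norm. Given a stationary training sequence $x_1,\dots,x_n\in B^d$, the learner minimizes $L_n(D)=\frac1n\sum_t\ell_D(x_t)$ and is judged by $L(D)=E\ell_D(x_1)$. Its excess risk is at most twice the generalization gap

$$U_n=\sup_{D\in\mathcal D_K}|L(D)-L_n(D)|.\tag{2}$$

Applications in image processing favor redundant dictionaries [2], and the signals often have high dimension. One therefore wants bounds on $U_n$ that grow slowly with $K$ and do not involve $d$.

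For independent data and fixed $M$, Maurer and Pontil [3] proved dimension-free bounds of order $K^2/\sqrt n$ and $K\sqrt{\ln n/n}$. Vainsencher, Mannor and Bruckstein [4] and Gribonval et al. [5] obtained the order $\sqrt{dK\ln n/n}$.

For dependent data, Guo [1] combined [3] with Yu's blocking method [6]. With $n=2\mu b$ and $\delta$ fixed, that theorem gives a gap of order $(K^2+\sqrt KM)/\sqrt\mu$ outside an event of probability $2\delta+4\mu\beta(b)$. The method replaces blocks by independent copies, so it needs $\beta$-mixing. This excludes some chains with a spectral gap. For example, a stationary walk on the sphere by finitely many suitable rotations [7] has exponentially small $\alpha(q)$, while $\beta(q)=1$ for every $q$. Bracketing methods cover $\beta$-mixing [8] and exponential $\alpha$-mixing [9], but brackets obtained by covering $\mathcal D_K$ bring back the factor $\sqrt{dK}$.

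We prove dimension-free bounds under $\alpha$-mixing alone. Theorem 1 gives the optimal rate, up to powers of $\ln K$, in terms of an effective sample size. Theorem 2 treats slower mixing and improves [1] under that paper's own hypothesis. Theorem 3 gives lower bounds, and Corollary 1 identifies the mixing rates that allow polynomial sample complexity. The upper bounds rest on an exact expansion of $\ell_D$ into averages over finite classes. It turns a concentration inequality for one function into a uniform bound, without coupling or symmetrization.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $P$ for the law of $x_1$, $P_n$ for the empirical measure, and $Pg=\int g\,dP$.

### 2.1. Mixing sequences

Let $(x_t)_{t\in\mathbb Z}$ be strictly stationary. Put $\mathcal F_t=\sigma(x_s:s\le t)$ and $\mathcal F^t=\sigma(x_s:s\ge t)$.

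**Definition 1** For $q\ge1$,

$$\alpha(q)=\sup_{A\in\mathcal F_0,\,B\in\mathcal F^q}|\Pr(A\cap B)-\Pr(A)\Pr(B)|,\qquad \beta(q)=E\sup_{B\in\mathcal F^q}|\Pr(B\mid\mathcal F_0)-\Pr(B)|,$$

and $\rho(q)$ is the supremum of the correlations between $L^2(\mathcal F_0)$ and $L^2(\mathcal F^q)$.

These coefficients are nonincreasing, and $\alpha\le\min\{1/4,\beta,\rho\}$ [10]. Suppose that $X$ is $\mathcal F_0$-measurable, that $X'$ is $\mathcal F^q$-measurable, and that their values lie in intervals of lengths $a$ and $a'$. Integrating over level sets gives

$$|\operatorname{Cov}(X,X')|\le aa'\alpha(q).\tag{3}$$

**Definition 2** A number $\nu\in[1,n]$ is an *effective sample size* if $\alpha(q)\le e^{-\nu q/n}$ for $1\le q\le n$. For such a $\nu$, put

$$v_n=1+\sum_{q=1}^n\alpha(q),\qquad \phi_n(p)=\sqrt{\frac{v_np}{n}}+\frac{p\ln^2(3\nu)}{\nu}.$$

The value $\nu=1$ is always admissible, and $v_n\le2n/\nu$. If $\alpha(q)\le\exp(-cq^\theta)$ with $c,\theta\in(0,1]$, one may take $\nu=\max\{1,cn^\theta\}$.

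### 2.2. Blocking at several scales

The next lemma is a form of the Bernstein inequality of Merlevède, Peligrad and Rio [11]. We need the dependence on the mixing rate to be explicit, so we give a version of their Cantor set argument.

**Lemma 1** If $|g|\le1$ and $p\ge1$, then $\|(P_n-P)g\|_{L^p}\le C\phi_n(p)$.

*Proof.* Put $\xi_t=(g(x_t)-Pg)/2$ for $1\le t\le n$, and $\xi_t=0$ otherwise. Let

$$J=\lceil\log_2\nu\rceil,\qquad h=\lceil2n\ln(3\nu)/\nu\rceil,\qquad b=2(J+1)h.$$

The set $\mathcal C=\{t\in\mathbb Z:(t\bmod 2^jb)\ge2^jh\text{ for }0\le j\le J\}$ has period $2^Jb\ge n$ and density at least $1/2$.

Fix a translate $\mathcal C+s$, and call the intervals $s+[i2^jb,(i+1)2^jb)$ cells of level $j$. For an interval $I$ and $|z|\le1/b$, let $S_I$ be the sum of $\xi_t$ over $I\cap(\mathcal C+s)$, and let $\varphi(I)=\ln Ee^{zS_I}\ge0$.

For a cell of level 0, inequality (3) and the bound $e^y\le1+y+y^2$ on $[-1,1]$ give $\varphi(I)\le2z^2v_n|I\cap[1,n]|$.

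Let $I,I'$ be adjacent cells of level $j\le J$. If one of them retains no index of $[1,n]$, then $\varphi$ is additive on them. Otherwise their retained indices are separated by more than $2^jh$, and $2^jh\le n$. Then (3) gives

$$\varphi(I\cup I')-\varphi(I)-\varphi(I')\le\alpha(2^jh)e^{2^{j+1}}\le e^{-2^{j+1}(\ln(3\nu)-1)}\le\nu^{-2}.$$

Two adjacent cells of level $J$ cover $[1,n]$, and at most $\nu+2$ cells of level 0 meet it. Hence at most $\nu+1$ merges incur an error, and $\ln Ee^{zS_{\mathbb Z}}\le2z^2v_nn+2$.

Use $|y|^p\le p^p(e^y+e^{-y})$ with $z=\min\{1/b,\sqrt{p/(v_nn)}\}$. This gives $\|S_{\mathbb Z}\|_{L^p}\le C(\sqrt{v_nnp}+bp)$. The average of $S_{\mathbb Z}$ over all translates is $\sum_t\xi_t$ times the density of $\mathcal C$. Minkowski's inequality completes the proof. ∎

### 2.3. Gaussian sketches

An *$m$-sketch* is an $m\times d$ matrix $A$ with independent $N(0,1/m)$ entries. It has *distortion at most $u$* on a subspace if $|\langle Av,Aw\rangle-\langle v,w\rangle|\le u\|v\|\|w\|$ for all $v,w$ in that subspace.

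**Lemma 2** ([12, Theorem 4.6.1 and its proof]) Fix $t\ge0$ and a subspace of dimension at most $k$. With probability at least $1-2e^{-t}$, an $m$-sketch has distortion at most $C\big(\sqrt{(k+t)/m}+(k+t)/m\big)$ on it.

## 3. Main results

Put

$$\lambda=\ln\big(3K(1+M)\big),\qquad R=\min\{1+M,K\},\qquad \Gamma=R\sqrt K\,\lambda^{5/2}.$$

For fixed $M$, the number $\Gamma$ is $\sqrt K$ up to a power of $\ln K$. For $\delta\in(0,1)$, write $\tau=\ln(e/\delta)$.

**Theorem 1** Let $(x_t)$ be a stationary sequence in $B^d$, with $d$ arbitrary, and let $\nu$ be an effective sample size. With probability at least $1-\delta$, both of the following hold:

$$U_n\le\frac{C\lambda\Gamma}{\sqrt\nu}+C\lambda\phi_n(\tau),\tag{4}$$

$$U_n\le C\Gamma\sqrt{\frac{v_n}{n}}+\frac{CK^2(\lambda+\ln\nu)^5}{\nu}+C\lambda\phi_n(\tau).\tag{5}$$

Both bounds hold for $EU_n$ without their last term.

**Theorem 2** Let $(x_t)$ be a stationary sequence in $B^d$. For an integer $1\le b\le n$, put

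$$\kappa(b)=\min\Big\{\beta(b),\ 8M\sqrt{\frac{\ln(2K)}{\ln(1/\alpha(b))}}+4\alpha(b)^{1/4}\Big\}.$$

(a) We have $EU_n\le C\Gamma\sqrt{b/n}+\kappa(b)$. For every $s>0$, with probability at least $1-\delta-\kappa(b)/s$,

$$U_n\le C(\Gamma+\lambda\sqrt\tau)\sqrt{b/n}+s.$$

(b) We have $EU_n\le C\Gamma\sqrt{\big(1+\sum_{q=1}^{b-1}\beta(q)\big)/n}+C\lambda\beta(b)$.

**Theorem 3** Let $0<\gamma<2$. There is $c=c(\gamma,M)>0$ such that the following hold for every $K\ge1$.

(a) If $K\le\nu\le n$ and $d\ge2K$, some stationary Markov chain in $B^d$ has $\beta(q)\le(1-\nu/n)^q$ and $EU_n\ge c\sqrt{K/\nu}$.

(b) Let $n\ge3$, $s\ge\ln n$ and $d\ge Cs\ln n$. Let $\widehat L$ be any estimator of the function $L$ based on $x_1,\dots,x_n$. There is a stationary sequence in $B^d$ with

$$\alpha(q)\le\rho(q)\le\exp(-s\max\{1,q/n\})\quad\text{for all }q\ge1\tag{6}$$

such that, with probability at least $0.99$,

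$$\sup_{D\in\mathcal D_K}|\widehat L(D)-L(D)|\ge c\,(s\ln n)^{-5/2}.$$

For $\gamma\ge2$ the loss on $B^d$ does not depend on $D$, so that case is degenerate.

Now let $\psi$ be positive and nondecreasing, with $\psi(q)/q$ nonincreasing. Let $\mathcal U_n(\psi)$ be the supremum of $EU_n$ over all $d$ and all stationary sequences in $B^d$ with $\alpha\le e^{-\psi}$.

**Corollary 1** Fix $K$, $M$ and $0<\gamma<2$.

(i) $\mathcal U_n(\psi)=O(n^{-a})$ for some $a>0$ if and only if $\liminf_n\ln\psi(n)/\ln n>0$.

(ii) Let $\psi(q)=cq^\theta$. If $1/2<\theta\le1$, then $\mathcal U_n(\psi)$ has exact order $n^{-1/2}$. If $0<\theta<1/5$, then $\sqrt n\,\mathcal U_n(\psi)\to\infty$.

### 3.1. Proof of Theorem 1

Random projections were used for generalization bounds in [13, 14]. Our analysis of the sketched problem starts from first-order optimality, as in [15]. The cancellation between scales is the antithetic device of multilevel Monte Carlo [16, 17], which was applied to sketches in [18].

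In this subsection, $\omega$ denotes auxiliary randomness that is independent of the data. A *random family of entropy $V$* is a measurable function

$$G(\omega,D,x)=g_{i(\omega,D)}(\omega,x)$$

whose index $i$ takes at most $e^V$ values. When random families are combined pointwise, their entropies add.

For each $m$, fix a net of mesh $1/(m(1+M))$ for the ball of radius 2 in $\mathbb R^m$, with at most $(5m(1+M))^m$ points. Given an $m$-sketch $A$, let $[AD]$ be obtained by moving each column of $AD$ to a nearest net point. Then

$$Z_m(D,x)=\ell_{[AD]}(Ax)$$

is a random family of entropy $Km\ln(5m(1+M))$. Put

$$e_m=\min\{1,\ R\sqrt{\lambda/m},\ K/m\}.$$

Note that $e_m\ge1/m$ and $e_{2m}\ge e_m/2$.

**Lemma 3** Fix $D\in\mathcal D_K$ and $x\in B^d$. Let $y^*$ be a minimizer in (1), let $r=x-Dy^*$, and put $W_m=\|Ar\|^2+\gamma\|y^*\|_1$. Then $E_\omega W_m=\ell_D(x)$ and

$$E_\omega\exp\big(|Z_m-W_m|/(Ce_m)\big)\le2.$$

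*Proof.* The identity follows from $E_\omega\|Ar\|^2=\|r\|^2$. For the inequality, it suffices to show for each $t\ge1$ that $|Z_m-W_m|\le Cte_m$ with probability at least $1-2e^{-t}$. Note that $\|r\|^2+\gamma\|y^*\|_1\le1$. Let $c_0<1$ be a small absolute constant.

If $te_m\ge c_0$, Lemma 2 on $\operatorname{span}(x,r)$ gives

$$|Z_m-W_m|\le\|Ax\|^2+\|Ar\|^2+1\le C(1+t/m)\le Cte_m.$$

Suppose that $te_m<c_0$. For a feasible $y$, put $w=D(y-y^*)$. Convexity and the optimality of $y^*$ give $\gamma(\|y\|_1-\|y^*\|_1)\ge2\langle r,w\rangle$. Therefore

$$0\le W_m-\ell_{AD}(Ax)\le\max_y\big\{2(\langle Ar,Aw\rangle-\langle r,w\rangle)-\|Aw\|^2\big\}.\tag{7}$$

If $e_m=K/m$, apply Lemma 2 to $\operatorname{span}(x,d_1,\dots,d_K)$. The distortion is $u\le C\sqrt{tK/m}\le1/2$. So (7) is at most $\sup_w(2u\|w\|-\|w\|^2/2)\le2u^2\le Cte_m$.

Otherwise $e_m=(1+M)\sqrt{\lambda/m}$. Apply Lemma 2 to each of the $K$ spaces $\operatorname{span}(x,r,d_k)$, with $t+\ln K$ in place of $t$. All distortions are at most $u=C\sqrt{t\lambda/m}\le1/2$. Since $\|y-y^*\|_1\le2M$, (7) is at most $4Mu\le Cte_m$.

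In both cases $\|Ax\|\le2$ and all $\|Ad_k\|\le2$. Thus $\|([AD]-AD)y\|\le1/m$ for every feasible $y$. The optimal residuals for $AD$ and $[AD]$ have norm at most $\|Ax\|$, so $|Z_m-\ell_{AD}(Ax)|\le5/m\le5e_m$. ∎

**Lemma 4** There are random families $G_j$, $j\ge0$, of entropy $V_j=CK2^j(j+\lambda)^2$, with $|G_j|\le a_j=Ce_{2^j}$ everywhere, such that

$$\ell_D(x)=\sum_{j\ge0}E_\omega G_j(\omega,D,x)\quad\text{for all }D\in\mathcal D_K,\ x\in B^d.\tag{8}$$

Moreover,

$$\sum_ja_j\le C\lambda,\qquad\sum_ja_j\sqrt{V_j}\le C\Gamma.\tag{9}$$

*Proof.* Put $\Delta_0=Z_1$. For $j\ge1$ and $m=2^{j-1}$, take independent $m$-sketches $A',A''$. Stack them and divide by $\sqrt2$ to obtain a $2m$-sketch. Using these three sketches, put

$$\Delta_j=Z_{2m}-\tfrac12(Z_m'+Z_m'').$$

This family has entropy $CK2^j(j+\lambda)$. Since $W_{2m}=\frac12(W_m'+W_m'')$, Lemma 3 and convexity give, for each $D$ and $x$,

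$$E_\omega e^{|\Delta_j|/\varepsilon_j}\le2,\qquad\varepsilon_j=Ce_{2^j}.$$

The same holds for $j=0$, because $0\le Z_1\le\|Ax\|^2$. Lemma 3 also gives $\sum_{j\le J}E_\omega\Delta_j=E_\omega Z_{2^J}\to\ell_D(x)$.

To make the terms bounded without introducing a bias, we truncate at each level and pass the overflow to the next. Let $H_{-1}=0$. Given $H_{j-1}$, take two independent copies $H',H''$ of it, independent of $\Delta_j$, and put

$$S_j=\Delta_j+\tfrac12(H'+H'').$$

Let $G_j$ be the nearest point to $S_j$ in $[-3\varepsilon_j,3\varepsilon_j]$, and let $H_j=S_j-G_j$. The overflow follows a recursion of the type studied in [19].

We claim that $E_\omega e^{|H_j|/\varepsilon_j}\le2$. Since $2\varepsilon_j\ge\varepsilon_{j-1}$, induction and independence give

$$E_\omega e^{|H_j|/\varepsilon_j}\le1+e^{-3}E_\omega e^{|S_j|/\varepsilon_j}\le1+8e^{-3}\le2.$$

In particular $E_\omega H_j\to0$. Summing the identities $E_\omega G_j=E_\omega\Delta_j+E_\omega H_{j-1}-E_\omega H_j$ proves (8).

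The entropies obey $V_j\le2V_{j-1}+CK2^j(j+\lambda)$, which gives the stated value. The first bound in (9) follows from $a_j\le C\min\{1,K2^{-j}\}$. For the second, use

$$a_j\sqrt{V_j}\le C\sqrt K(j+\lambda)\min\{R\sqrt\lambda,\ K2^{-j/2}\}$$

and split the sum at $j=2\log_2K$. ∎

By (8), any two probability measures $Q,Q'$ on $B^d$ satisfy

$$\sup_D|(Q-Q')\ell_D|\le\sum_jE_\omega\max_{i\le e^{V_j}}|(Q-Q')g_{j,i}(\omega,\cdot)|,\qquad|g_{j,i}|\le a_j.\tag{10}$$

Let $Q,Q'$ depend on the data. Suppose that $\|(Q-Q')g\|_{L^p}\le\phi(p)$ for every fixed $|g|\le1$ and every $p\ge1$, with $\phi$ subadditive. For fixed $\omega$, the $j$-th maximum in (10) is at most $2a_j$. Its $L^p$ norm is also at most its $L^{p+V_j}$ norm, which is at most $e\,a_j\phi(p+V_j)$. Minkowski's inequality and (9) yield

$$\Big\|\sup_D|(Q-Q')\ell_D|\Big\|_{L^p}\le C\sum_ja_j\min\{1,\phi(V_j)\}+C\lambda\phi(p).\tag{11}$$

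Apply this to $P_n$ and $P$, using Lemma 1. We obtain

$$\|U_n\|_{L^p}\le C\Gamma\sqrt{v_n/n}+CT+C\lambda\phi_n(p),\qquad T=\sum_ja_j\min\Big\{1,\frac{V_j\ln^2(3\nu)}{\nu}\Big\}.$$

Splitting $T$ at $j=\lceil\log_2\nu\rceil$ and using $a_j\le CK2^{-j}$ gives

$$T\le CK^2(\lambda+\ln\nu)^5/\nu.\tag{12}$$

Since $\min\{1,y\}\le\sqrt y$, we also have $T\le C\Gamma\ln(3\nu)/\sqrt\nu$. If $\ln\nu\le8\lambda$, this is at most $C\lambda\Gamma/\sqrt\nu$. If $\ln\nu>8\lambda$, then $K^2\le\nu^{1/4}$, and (12) gives $T\le C/\sqrt\nu$.

Recall that $v_n/n\le2/\nu$. Markov's inequality with $p=\tau$ now proves (4) and (5). Taking $p=1$ proves the bounds in expectation, since the other terms absorb $\lambda\phi_n(1)$. ∎

### 3.2. Proof of Theorem 2

(a) Let $Q_n$ be the average, over $1\le t\le n$, of the conditional laws of $x_t$ given $\mathcal F_{t-b}$. For fixed $|g|\le1$, the terms $g(x_t)-E[g(x_t)\mid\mathcal F_{t-b}]$ are martingale differences along each residue class modulo $b$. Azuma's inequality gives $\|(P_n-Q_n)g\|_{L^p}\le C\sqrt{bp/n}$. By (11),

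$$\Big\|\sup_D|(P_n-Q_n)\ell_D|\Big\|_{L^p}\le C(\Gamma+\lambda\sqrt p)\sqrt{b/n}.$$

Let $Q$ be the conditional law of $x_b$ given $\mathcal F_0$. By stationarity and Markov's inequality, it remains to prove

$$E\sup_D|(Q-P)\ell_D|\le\kappa(b).\tag{13}$$

The bound $\beta(b)$ holds because $0\le\ell_D\le1$. For the other bound, write $\alpha=\alpha(b)$, which we may assume positive. For $f\ge0$ and $T>0$, apply (3) to $\min\{f,T\}$ and use $(f-T)_+\le f^2/(4T)$. This gives $E|(Q-P)f|\le2\alpha T+Pf^2/(2T)$, and hence

$$E|(Q-P)f|\le2\sqrt{\alpha Pf^2}.\tag{14}$$

Put $h_D(z)=\min\{1,\|z\|^2-\ell_D(z)\}\in[0,1]$. Then $\ell_D(x)=\|x\|^2-h_D(x)$ on $B^d$. Expanding the square in (1) shows that

$$|h_D(x+z)-h_D(x)|\le2M\max_k|\langle d_k,z\rangle|.$$

Let $\zeta$ be a standard Gaussian vector and let $\sigma>0$. It follows that $h_D(x)$ is within $2M\sigma\sqrt{2\ln(2K)}$ of

$$E_\zeta h_D(x+\sigma\zeta)=E_\zeta\big[h_D(\sigma\zeta)f_\zeta(x)\big],\qquad f_\zeta(x)=e^{\langle\zeta,x\rangle/\sigma-\|x\|^2/(2\sigma^2)}.$$

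The function $f_\zeta$ does not depend on $D$, and $E_\zeta f_\zeta(x)^2\le e^{1/\sigma^2}$ on $B^d$. Applying (14) to $\|x\|^2$ and to each $f_\zeta$ bounds the left side of (13) by

$$4M\sigma\sqrt{2\ln(2K)}+4\sqrt\alpha\,e^{1/(2\sigma^2)}.$$

Take $\sigma^2=2/\ln(1/\alpha)$.

(b) We use the stability of exponential weights, in the spirit of [20]. Let $f=(f_1,\dots,f_N)$ satisfy $Pf_i=0$ and $|f_i|\le1$, and let $\eta>0$. Let $w_t$ be the probability vector proportional to $\exp(\eta\sum_{s=1}^tf_i(x_s))$, taken uniform for $t\le0$. Hoeffding's lemma gives

$$\max_i\sum_{t=1}^nf_i(x_t)\le\frac{\ln N}{\eta}+\frac{n\eta}{2}+\sum_{t=1}^n\langle w_{t-1},f(x_t)\rangle.$$

Differentiating along the exponential tilt shows that $\|w_t-w_{t-1}\|_1\le2\eta$. If $w$ is $\mathcal F_{t-q}$-measurable and $\|w\|_1\le a$, then $E\langle w,f(x_t)\rangle\le2a\beta(q)$. Writing $w_{t-1}=w_{t-b}+\sum_{q=1}^{b-1}(w_{t-q}-w_{t-q-1})$, we obtain

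$$E\max_iP_nf_i\le\frac{\ln N}{n\eta}+4\eta\Big(1+\sum_{q=1}^{b-1}\beta(q)\Big)+2\beta(b).$$

Optimize in $\eta$, apply the result to the functions $\pm(g_{j,i}-Pg_{j,i})/(2a_j)$ in (10), and sum using (9). ∎

### 3.3. Proof of Theorem 3

(a) We use a distribution on $2K$ points, in the manner of the classical lower bounds for quantization [21]. The states are $2K$ orthonormal vectors. At each step the chain is redrawn uniformly with probability $\nu/n$, and otherwise it stays put. Thus $\beta(q)\le(1-\nu/n)^q$.

A dictionary made of $K$ states has loss $1-h_0$ on those states and loss 1 on the others, where $h_0=\max_{0\le y\le M}((2-\gamma)y-y^2)>0$. For a vector $z\in\mathbb R^{2K}$ with zero sum, some $K$ coordinates have a sum of absolute value at least $\|z\|_1/4$. Hence $U_n\ge h_0\|P_n-P\|_1/4$.

Condition on the redrawing times. Then $P_n$ is a weighted average of $N$ independent uniform point masses, where $EN\le1+\nu$. Pad the weights with zeros to length $N'=N+2K$. By convexity, averaging the weights over all permutations cannot increase $E\|P_n-P\|_1$.

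A binomial variable with parameters $N'$ and $1/(2K)$ has variance $\sigma^2\ge1/2$ and fourth central moment at most $5\sigma^4$. Its mean absolute deviation is therefore at least $\sigma/\sqrt5$. So the conditional expectation of $\|P_n-P\|_1$ is at least $\sqrt{K/(5N')}$. Since $EN'\le4\nu$, Jensen's inequality proves (a).

(b) We first build a sequence whose past and future are almost uncorrelated, although long stretches of it satisfy a linear equation. Each stage doubles the length of these stretches at an additive cost in dimension. The generator of [22] makes a similar trade, but here the sequence must be stationary and must mix across every cut.

**Lemma 5** For integers $m\ge1$ and $i\ge0$, put $k_i=6m(i+1)$. There is a stationary sequence $(Y_t)$ in $\mathbb F_2^{k_i}$ with the following properties.

1. Its law is invariant under invertible linear maps. Its marginal is $\pi\delta_0+(1-\pi)\mathrm{Unif}$, with $\pi\le\sum_{l<i}2^{-k_l}\le1/2$.
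2. With probability at least $1-e^{-m}$, the span of $Y_1,\dots,Y_{2^im}$ has dimension at most $k_i-m$.
3. $\rho(1)^2\le3ie^{-m/2}$, and $\rho(q)\le(1-2^{-i})^q$ for all $q\ge1$.

*Proof.* For $i=0$, take independent uniform vectors. Suppose that $Y$ has been built for $i$, and put $T=2^im$ and $p=2^{-i}$. Independently of $Y$, let $(A_t)$ be the stationary walk on $k_{i+1}\times k_i$ matrices over $\mathbb F_2$ with uniform marginal and steps

$$A_t=A_{t-1}+\xi_tu_tw_t^\top.$$

Here the $\xi_t$ are Bernoulli($p$), the vectors $u_t,w_t$ are uniform, and all of them are independent. We show that $Y_t'=A_tY_t$ works for $i+1$.

*Properties 1 and 2.* The law of the walk is invariant under left multiplication by invertible matrices, and $Y_t'$ is uniform given $Y_t\ne0$. This proves property 1.

The vectors $Y_1',\dots,Y_{2T}'$ lie in the span of the columns of $A_0$ and of those $u_t$, $1\le t\le2T$, with $\xi_t=1$. The number of these $t$ is binomial with mean $2m$. It exceeds $5m$ with probability at most $e^{2m(e-1)-5m}\le e^{-m}$. Since $k_i+5m=k_{i+1}-m$, property 2 follows.

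*Large lags.* The characters $\chi_B(A)=(-1)^{\operatorname{tr}(B^\top A)}$ are eigenfunctions of the walk, with eigenvalues $1-p+p2^{-\operatorname{rank}B}$. Hence $\rho_A(q)\le(1-p/2)^q$. For a pair of independent sequences, $\rho(q)$ is the larger of the two coefficients (the Csáki–Fischer theorem, see [10, Section 5]). This proves the second bound in property 3.

*Lag one.* Let $f$ and $g$ be centered $L^2$ functions of $(Y_t')_{t\le0}$ and $(Y_t')_{t\ge1}$, respectively. Let $f_1$ be the conditional expectation of $f$ given the whole walk. Conditioning on the walk gives

$$|E(f-f_1)g|\le\rho_Y(1)\|f-f_1\|_{L^2}\|g\|_{L^2}.\tag{15}$$

The variable $f_1$ depends only on $(A_t)_{t\le0}$. The variable $g$ is a function of $A_0$, $Y$ and the future steps. So $Ef_1g=EF(A_0)g$, where $F(A_0)=E[f_1\mid A_0]$ is centered.

Let $S=\operatorname{span}(Y_1,\dots,Y_T)$. Given everything else, draw $\zeta_1,\dots,\zeta_T$ independently and uniformly from $S^\perp$, and put $W=\sum_{t=1}^T\xi_tu_t\zeta_t^\top$. Replace $A_0$ by $A_0+W$, and replace $w_t$ by $w_t+\zeta_t$ for $1\le t\le T$.

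Given $Y$ and the future variables $\xi,u,\zeta$, this replacement translates independent uniform variables, so it preserves their law. For $t\ge1$ it changes $A_t$ by $\sum_{t<s\le T}\xi_su_s\zeta_s^\top$, which annihilates $Y_t$. It therefore leaves $g$ unchanged, and

$$EF(A_0)g=EF(A_0+W)g.$$

Expanding $F$ in characters and averaging over $\zeta$ gives

$$E_\zeta F(A_0+W)=\sum_{B\ne0}\widehat F(B)\chi_B(A_0)\mathbf 1_{\mathcal E_B},$$

where $\mathcal E_B$ is the event that $B^\top u_t\in S$ for all $1\le t\le T$ with $\xi_t=1$. These events are jointly independent of $A_0$. The squared $L^2$ norm of the sum is thus $\sum_{B\ne0}\widehat F(B)^2\Pr(\mathcal E_B)$.

Fix a nonzero row of $B$. By properties 1 and 2 for $Y$, it lies in $S$ with probability at most $e^{-m}+2^{-m}$. When it does not, $\{u:B^\top u\in S\}$ is a proper subspace. Hence

$$\Pr(\mathcal E_B)\le e^{-m}+2^{-m}+(1-p/2)^T\le3e^{-m/2}.$$

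It follows that $|Ef_1g|\le(3e^{-m/2})^{1/2}\|f_1\|_{L^2}\|g\|_{L^2}$. Since $f_1$ and $f-f_1$ are orthogonal, this and (15) give $\rho_{Y'}(1)^2\le\rho_Y(1)^2+3e^{-m/2}$. ∎

**Choice of the sequence.** Take $m=\lceil8s\rceil\ge9$, and let $i\ge0$ be the least integer with $2^im\ge n$. Then $3i\le n^2\le e^{2s}$, so $\rho(1)\le e^{-s}$. If $i\ge1$, then $2^{-i}\ge m/(2n)\ge s/n$. If $i=0$, the sequence is independent. In both cases $Y$ satisfies (6). Put $k=k_i+1\le Cs\ln n$.

Let $\eta^2=\min\{(1-\gamma/2)/5,\ M/3,\ \gamma/6\}$, and embed $\mathbb F_2^k$ in $B^{k+3}$ by

$$x(z)=\Big(\sqrt{\gamma/2},\ \eta,\ \tfrac{\eta}{\sqrt k}\big((-1)^{z_l}\big)_{l\le k},\ 0\Big).$$

For an injective linear map $\Theta:\mathbb F_2^{k-1}\to\mathbb F_2^k$, the sequence $x_t=x(\Theta Y_t)$ satisfies (6). The image of $\Theta$ is $u^\perp$ for a unique $u\ne0$. The risk function depends only on $u$, and we denote it by $L_u$.

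**The functions $L_u$ are separated.** Regard $u$ as a vector of zeros and ones. For $|a|\le2k$, let $D_{u,a}$ have the single nonzero atom

$$\Big(\sqrt{\gamma/2},\ -\tfrac{\eta a}{k},\ \tfrac{\eta}{\sqrt k}u,\ *\Big),$$

where the last entry makes the norm equal to 1. Put $S_u(z)=\sum_{l:u_l=1}(-1)^{z_l}$. The inner product of this atom with $x(z)$ is $\gamma/2+\eta^2(S_u(z)-a)/k$, which lies in $[0,\gamma/2+M]$. Solving the scalar problem (1) gives

$$\ell_{D_{u,a}}(x(z))=\gamma/2+2\eta^2-\eta^4k^{-2}(S_u(z)-a)_+^2.\tag{16}$$

Let $u'\ne u$ be nonzero, and let $|u|$ be the number of ones in $u$. On $u^\perp$ we have $S_u\equiv|u|\pmod4$. Under the uniform law on $u'^\perp$, we have $S_u\equiv|u|+2\pmod 4$ with probability $1/2$. Under that law $ES_u^2\le2k$, so $|S_u|>\sqrt{8k}$ has probability at most $1/4$.

A residue class modulo 4 has at most $3\sqrt k$ members in $[-\sqrt{8k},\sqrt{8k}]$. Hence some value $a_0$ of $S_u$ has probability at least $1/(12\sqrt k)$ on $u'^\perp$ and probability zero on $u^\perp$.

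The third difference of a quadratic vanishes, and $S_u-a_0$ is always even. Therefore

$$\sum_{j=0}^3(-1)^j\binom3j\Big(S_u-a_0+\frac32-j\Big)_+^2=\frac32\,\mathbf 1\{S_u=a_0\}.$$

Take expectations under the two marginals. Their common mass $\pi\delta_0$ cancels, and the absolute values of the coefficients sum to 8. By (16),

$$\sup_D|L_u(D)-L_{u'}(D)|\ge\frac{(1-\pi)\eta^4}{64\,k^{5/2}}\ge2\varepsilon,\qquad\varepsilon=\frac{\eta^4}{256\,k^{5/2}}.\tag{17}$$

**The sample does not identify $u$.** Choose $\Theta$ uniformly and independently of $Y$, and let $S=\operatorname{span}(Y_1,\dots,Y_n)$. Condition on $Y$ and on the restriction of $\Theta$ to $S$. This fixes the sample, and by symmetry $u$ is uniform on the nonzero vectors of $(\Theta S)^\perp$. By property 2, there are at least $2^m$ such vectors, except with probability $e^{-m}$.

By (17), the inequality $\sup_D|\widehat L(D)-L_u(D)|<\varepsilon$ holds for at most one $u$. It thus holds for the true $u$ with probability at most $e^{-m}+2^{-m}<0.01$. The same bound holds for some fixed $\Theta$, which proves (b). ∎

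### 3.4. Proof of Corollary 1

The assumptions on $\psi$ give $\psi(q)\ge q\psi(n)/n$ for $q\le n$. So $\nu=\max\{1,\min\{n,\psi(n)\}\}$ is an effective sample size. They also give $\psi(q)\le\psi(n)\max\{1,q/n\}$ for all $q$. So Theorem 3(b) applies with $s=\max\{\psi(n),\ln n\}$ and $\widehat L=L_n$. Together with (4), this gives

$$c'\big(\max\{\psi(n),\ln n\}\ln n\big)^{-5/2}\le\mathcal U_n(\psi)\le C\lambda\Gamma/\sqrt\nu,$$

where $c'>0$ depends on $\gamma$ and $M$. This proves (i) and the second claim of (ii).

For $\theta>1/2$, the sequence $v_n$ is bounded and the second term of (5) is $o(n^{-1/2})$. Theorem 3(a) with $\nu=n$ gives the matching lower bound. ∎

**Remark 1** Take $n=2\mu b$ and $s=\sqrt{b/n}$ in Theorem 2(a). The gap is then at most $C(\Gamma+\lambda\sqrt\tau)/\sqrt\mu$ outside an event of probability $\delta+\sqrt{2\mu}\,\beta(b)$. Since $\Gamma\le C(K^2+\sqrt KM)$ for all $K$ and $M$, this contains the bound of [1] up to a constant for fixed $\delta$. It improves both the dependence on $K$ and the failure probability.

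**Remark 2** Suppose that the transition operator of a stationary Markov chain has norm at most $1-g$ on centered $L^2$ functions, with $gn\ge1$. Then $\nu=gn$ is admissible, and $EU_n\le C\lambda\Gamma/\sqrt{gn}$, even if $\beta\equiv1$. For fixed $M$ and $0<\gamma<2$, Theorem 3(a) shows that this is optimal in $K$, $g$ and $n$ jointly when $gn\ge K$, up to a power of $\ln K$.

**Remark 3** Fix $M$ and the target accuracy. If $\alpha$ decays faster than every power, Theorem 2(a) with $b=K^{o(1)}$ shows that $K^{1+o(1)}$ samples suffice. The two mixing conditions differ in how the gap decays with $n$. Summable $\beta$-coefficients give the rate $n^{-1/2}$ by Theorem 2(b). In contrast, a rate such as $\alpha(q)\le\exp(-\ln^2q)$ guarantees no power of $n$.

## 4. Conclusion

Exponential strong mixing is enough for dictionary learning to generalize at the rate $\sqrt{K/n}$, up to powers of $\ln K$, in every dimension. For large $n$, stretched exponential mixing with exponent above $1/2$ is also enough. Within the class of rates in Corollary 1, stretched exponential decay is necessary and sufficient for a dimension-free polynomial rate.

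Three questions remain open. We have not decided whether the rate $n^{-1/2}$ holds for $1/5\le\theta\le1/2$. We have not determined the correct power of $\ln K$. Finally, Theorem 3(b) concerns uniform estimation of the risk, and it does not give a lower bound on the excess risk of every learning algorithm.

## References

[1] L. Guo, "Sample complexity of dictionary learning on stationary mixing data."

[2] M. Aharon, M. Elad, and A. Bruckstein, "K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation," IEEE Trans. Signal Processing, vol. 54, 2006.

[3] A. Maurer and M. Pontil, "K-dimensional coding schemes in Hilbert spaces," IEEE Trans. Information Theory, vol. 56, 2010.

[4] D. Vainsencher, S. Mannor, and A. M. Bruckstein, "The sample complexity of dictionary learning," J. Machine Learning Research, vol. 12, 2011.

[5] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, and M. Seibert, "Sample complexity of dictionary learning and other matrix factorizations," IEEE Trans. Information Theory, vol. 61, 2015.

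[6] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," Annals of Probability, vol. 22, 1994.

[7] A. Lubotzky, R. Phillips, and P. Sarnak, "Hecke operators and distributing points on the sphere I," Comm. Pure Appl. Math., vol. 39, 1986.

[8] P. Doukhan, P. Massart, and E. Rio, "Invariance principles for absolutely regular empirical processes," Ann. Inst. H. Poincaré Probab. Statist., vol. 31, 1995.

[9] J. Dedecker, M. Kroll, F. Merlevède, and M. Wendler, "The empirical process of strongly mixing data," arXiv:2612.26461, 2026.

[10] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," Probability Surveys, vol. 2, 2005.

[11] F. Merlevède, M. Peligrad, and E. Rio, "Bernstein inequality and moderate deviations under strong mixing conditions," IMS Collections, vol. 5, 2009.

[12] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

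[13] R. I. Arriaga and S. Vempala, "An algorithmic theory of learning: Robust concepts and random projection," Machine Learning, vol. 63, 2006.

[14] C. Fefferman, S. Mitter, and H. Narayanan, "Testing the manifold hypothesis," J. Amer. Math. Soc., vol. 29, 2016.

[15] M. Pilanci and M. J. Wainwright, "Randomized sketches of convex programs with sharp guarantees," IEEE Trans. Information Theory, vol. 61, 2015.

[16] M. B. Giles and L. Szpruch, "Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation," Annals of Applied Probability, vol. 24, 2014.

[17] J. H. Blanchet and P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," in Proc. Winter Simulation Conference, 2015.

[18] I.-B. Haas, M. B. Giles, and Y. Nakatsukasa, "A multilevel sketch-and-solve method for overdetermined least squares problems," arXiv:2605.25809, 2026.

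[19] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: A toy model," J. Statistical Physics, vol. 156, 2014.

[20] A. Agarwal and J. C. Duchi, "The generalization ability of online algorithms for dependent data," IEEE Trans. Information Theory, vol. 59, 2013.

[21] P. L. Bartlett, T. Linder, and G. Lugosi, "The minimax distortion redundancy in empirical quantizer design," IEEE Trans. Information Theory, vol. 44, 1998.

[22] R. Impagliazzo, N. Nisan, and A. Wigderson, "Pseudorandomness for network algorithms," in Proc. ACM STOC, 1994.
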